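# The price of time scaling: optimal convergence rates for convex minimization with a bounded force

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi:H\to\mathbb R$ be a convex function with $L$-Lipschitz gradient and a minimizer of norm at most $R$. We consider all trajectories that start at rest from $0$, see $\varphi$ only near the points they have visited, and have acceleration at most $A$ on a given interval $[0,T]$, where $AT^2\ge 9R$. When the Hilbert space $H$ has infinite dimension, the best worst-case guarantee is

$$\varphi(u(T))-\min_H\varphi\ \asymp\ \frac{LR^6}{A^4T^8}.$$

This holds up to constants if the acceleration is bounded in mean or in mean square, and up to a polylogarithmic factor if it is bounded at every instant. In the latter case, methods that never exceed their initial value cannot beat $T^{-4}$. These include the heavy ball with nondecreasing time scaling. We also find the optimal exponents for Hölder gradients and for bounds on higher derivatives of $u$.

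## 1. Introduction

Let $H$ be a real Hilbert space and let $\varphi:H\to\mathbb R$ be a differentiable convex function that attains its minimum. Inertial systems for minimizing $\varphi$ are usually compared through the decay of the values. The friction $3/t$ gives the rate $O(1/t^2)$, see [16]. The paper [S], which is our starting point, adds a time scaling to the heavy ball system of [1]:

$$\ddot u(t)+\alpha\dot u(t)+\beta(t)\nabla\varphi(u(t))=0. \tag{1}$$

It proves the rate $O(1/\beta(t))$ when $\dot\beta\le\alpha\beta$, and hence linear convergence without strong convexity.

Any rate can be obtained by changing the clock [17]. In particular, (1) with exponential $\beta$ is a reparametrization of a system with vanishing damping [3]. But a faster clock requires a larger force. If $\nabla\varphi$ is Lipschitz, the estimate of [S] bounds the force $\beta\|\nabla\varphi(u)\|$ by $O(\sqrt\beta)$, so accuracy $\varepsilon$ is obtained with a force $O(\varepsilon^{-1/2})$. We ask how much force is necessary when every possible dynamics is allowed. The optimal exponent turns out to be $1/4$.

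We treat a bound $A$ on any derivative $u^{(k)}$ with $k\ge2$, and gradients that are Hölder continuous with exponent $\nu\in(0,1]$ and constant $L$. Throughout,

$$d=\frac{2k}{2k-3},\qquad \tau=T\Big(\frac AR\Big)^{1/k},\qquad N=\tau^d,\qquad \varepsilon_*=LR^{1+\nu}N^{-(1+3\nu)/2}. \tag{2}$$

For $\tau\ge3$, and for the local methods defined in Section 2, we prove the following.

(i) In infinite dimension, every method with $\|u^{(k)}\|\le A$ in mean has worst-case error at least $2^{-17}\varepsilon_*$ (Theorem 2.1).

(ii) A method with $\|u^{(k)}\|\le A$ at every instant has error at most $C(\log\tau)^C\varepsilon_*$ at time $T$. It uses $R$ and $T$, but neither $L$ nor $\nu$ (Theorem 3.3).

(iii) A method with $\|u^{(k)}\|\le A$ in mean square, which knows all the parameters, has error at most $C\varepsilon_*$ at time $T$ (Theorem 4.1).

The quantity $\varepsilon_*$ is the classical optimal error after $N$ oracle calls [13, 14]. For $k=2$, the time needed by a particle is therefore the *fourth root* of the oracle complexity. For Lipschitz gradients the rate is $T^{-8}$ when $k=2$ and $T^{-4}$ when $k=3$. As $k\to\infty$, the exponent tends to Nesterov's discrete exponent $2$.

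Two further results, for Lipschitz gradients, concern (1). Adding a Hessian-driven damping gives linear convergence with the optimal exponential growth of the averaged force (Theorem 2.3). Under a pointwise bound on the acceleration, however, no method that stays below its initial value beats $T^{-4}$ (Proposition 2.5). So (ii), our main result, cannot come from a decreasing mechanical energy. We obtain it from a recursion which, for $k=2$, turns an exponent $\gamma$ into $2+\frac34\gamma$.

The closest earlier work we know is that of Muehlebach and Jordan [12]. They fix the clock by normalizing the linearization of an autonomous system at a nondegenerate minimizer, and bound its local linear rate. Exact rates for the heavy ball flow on strongly convex functions are given in [15]. Our lower bound assumes no equation for the trajectory.

Several tools are borrowed:

- The hard function and the resisting oracle come from [14], and their smoothing from [10]. The scale $RN^{-3/2}$ also appears in [6].
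- Section 3 uses the cuts and projections of accelerated level methods [7, 11], and its subproblems resemble those of [9].
- Hölder gradients are handled as in [8].

To our knowledge, the rates (i)–(iii) and the recursion of Section 3 are new.

## 2. Rate of convergence of values

Let $\mathcal F_\nu$ be the class of differentiable convex functions that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le L\|x-y\|^\nu$. Write $\varphi_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. For every $\eta>0$,

$$0\le\varphi(x)-\varphi_y(x)\le L\|x-y\|^{1+\nu}\le L\eta^{\nu-1}\|x-y\|^2+L\eta^{1+\nu}. \tag{3}$$

In particular, $\varphi(0)-\min\varphi\le LR^{1+\nu}$. The letters $C$ and $c$, when used for constants, denote positive numbers that depend only on $k$.

A **local method** assigns to each $\varphi\in\mathcal F_\nu$ a curve $u_\varphi\in W^{k,1}(0,T;H)$ with $u_\varphi(0)=\dots=u_\varphi^{(k-1)}(0)=0$, subject to one rule:

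> If $\psi\in\mathcal F_\nu$ coincides with $\varphi$ on a neighbourhood of $u_\varphi([0,t])$, then $u_\psi=u_\varphi$ on $[0,t]$.

This allows memory, feedback, and the use of any derivatives of $\varphi$ along the path. For $q\in\{1,2,\infty\}$ we consider the budget

$$(B_q):\qquad \Big(\frac1T\int_0^T\|u_\varphi^{(k)}(t)\|^q\,dt\Big)^{1/q}\le A\quad\text{for all }\varphi\in\mathcal F_\nu,$$

with the essential supremum when $q=\infty$. Clearly $(B_\infty)\Rightarrow(B_2)\Rightarrow(B_1)$.

**Theorem 2.1 (Lower bound).** *Suppose that $H$ has infinite dimension and $\tau\ge1$. For every local method satisfying $(B_1)$, there is $\varphi\in\mathcal F_\nu$ such that*

$$\varphi(u_\varphi(t))-\min_H\varphi\ge2^{-17}\varepsilon_*\qquad\text{for all }t\in[0,T].$$

**Proof 2.2.** Set

$$n=\lfloor16N\rfloor+1,\qquad h=\frac R{2n^{3/2}},\qquad r=\frac h8,\qquad M=\frac{Lr^\nu}2,\qquad c_i=(2n-i)h.$$

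Given orthonormal vectors $e_1,\dots,e_i$ with $i\le n$, define

$$\psi_i(x)=\max\Big\{0,\ \max_{l\le i}\big(c_l-\langle x,e_l\rangle\big)\Big\},\qquad f_i(x)=M\min_y\Big\{\psi_i(y)+\frac{\|x-y\|^2}{2r}\Big\}.$$

The function $\psi_i$ is convex and $1$-Lipschitz. Hence the minimum is attained within distance $r$ of $x$, and $f_i\ge M(\psi_i-r/2)$. Moreover $f_i$ is convex and

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le M\min\{2,\|x-y\|/r\}\le L\|x-y\|^\nu.$$

Finally, $f_i\ge0$ vanishes at $\sum_{l\le i}c_le_l$, whose norm is at most $R$. Thus $f_i\in\mathcal F_\nu$.

We choose the vectors inductively. Let $t_0=0$ and let $e_1$ be any unit vector. Let $u_i$ be the trajectory for $f_i$. Let $t_i$ be the first time at which $\langle u_i,e_i\rangle=h/2$, or $T$ if there is none. The compact set $u_i([0,t_i])$ has a finite $h/16$-net. Choose a unit vector $e_{i+1}$ orthogonal to this net, to $e_1,\dots,e_i$, and to $u_i(t_i),\dots,u_i^{(k-1)}(t_i)$.

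If $y$ is within $h/6$ of $u_i([0,t_i])$, then

$$\big(c_i-\langle y,e_i\rangle\big)-\big(c_{i+1}-\langle y,e_{i+1}\rangle\big)\ge h-\frac h2-\frac h{16}-\frac h3>0,$$

so $\psi_{i+1}(y)=\psi_i(y)$. Since $r<h/6$, the functions $f_{i+1}$ and $f_i$ agree near $u_i([0,t_i])$. Locality gives $u_{i+1}=u_i$ on $[0,t_i]$. On this interval $|\langle u_{i+1},e_{i+1}\rangle|\le h/16$, so $t_{i+1}\ge t_i$. Consequently $u:=u_n$ agrees with $u_i$ on $[0,t_i]$ for every $i$.

Suppose that $t_n<T$. Then $\langle u(t_i),e_i\rangle=h/2$ for all $i$. The function $\langle u,e_i\rangle$ vanishes at $t_{i-1}$ with its first $k-1$ derivatives, so Taylor's formula gives

$$\frac h2\le(t_i-t_{i-1})^{k-1}\int_{t_{i-1}}^{t_i}\|u^{(k)}\|.$$

Take $k$-th roots, sum over $i$, and apply Hölder's inequality. We get $n^kh/2\le AT^k$, that is, $n^{k/d}\le4\tau^k$. Since $d/k\le2$, this implies $n\le16N$, a contradiction.

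Hence $\langle u,e_n\rangle\le h/2$ on $[0,T]$, and

$$f_n(u(t))\ge M\Big(nh-\frac h2-\frac h{16}\Big)\ge\frac{Mnh}4\ge\frac{LR^{1+\nu}}{256}\,n^{-(1+3\nu)/2}.$$

We conclude with $n\le17N$. ∎

**Remark 1.** The trajectories have length at most $R\tau^k$, so the proof only needs $\dim H\ge C\tau^kN^{3/2}$. For $k=2$, friction can be left out of the budget. Indeed, if $\ddot u+\alpha(t)\dot u=f(t)$ with $\alpha(t)\ge0$ and $\dot u(0)=0$, then $\int\alpha\|\dot u\|\le\int\|f\|$, and so $\int\|\ddot u\|\le2\int\|f\|$.

**Remark 2.** Take $k=2$. Suppose that a local method on $[0,\infty)$ has error $O(e^{-pt})$ uniformly on $\mathcal F_1$, in infinite dimension. Put $I(t)=\sup_\varphi\int_0^t\|\ddot u_\varphi\|$. Theorem 2.1 bounds its worst-case error from below by $2^{-17}LR^2\max\{1,tI(t)/R\}^{-4}$. Therefore

$$\liminf_{t\to\infty}\frac{\log I(t)}t\ge\frac p4.$$

This exponent is attained by adding to (1) a Hessian-driven damping of the kind studied in [2, 4]:

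$$\ddot u+\alpha\dot u+\big(b(t)\nabla\varphi(u)\big)'+\beta(t)\nabla\varphi(u)=0,\qquad \beta(t)=\frac{\alpha^2}Le^{\alpha t},\quad b(t)=\frac\alpha Le^{\alpha t/2}. \tag{4}$$

**Theorem 2.3 (The price of linear convergence).** *Let $\alpha>0$ and $\varphi\in\mathcal F_1$. The solution of (4) with $u(0)=\dot u(0)=0$ satisfies, for all $t\ge0$,*

$$\varphi(u(t))-\min_H\varphi\le\tfrac52LR^2e^{-\alpha t},\qquad \int_0^t\|\ddot u\|^2\le57\,\alpha^3R^2e^{\alpha t/2}.$$

*In particular, $I(t)=O(\sqrt t\,e^{\alpha t/4})$.*

**Proof 2.4.** Put $g=\nabla\varphi(u)$ and $f=\varphi(u)-\min\varphi$. System (4) reads

$$\dot u=v-\alpha u-bg,\qquad \dot v=-\beta g,\qquad v(0)=b(0)\nabla\varphi(0).$$

It has a unique global solution, so it defines a local method. The functions $g$ and $\dot u$ are locally Lipschitz. Cocoercivity of $\nabla\varphi$ gives $\|\dot g\|^2\le L\langle\dot g,\dot u\rangle$ almost everywhere.

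As in [S] and [4], consider $E=\beta f+\frac12\|v-\alpha x^*\|^2$. By convexity,

$$\dot E=\alpha\beta\big(f-\langle g,u-x^*\rangle\big)-\beta b\|g\|^2\le-\beta b\|g\|^2.$$

Also $E(0)\le E_0:=\frac52\alpha^2R^2$. Hence $\beta f\le E_0$, which is the first claim, and $\int_0^t\beta b\|g\|^2\le E_0$.

Let $\tilde\beta=\beta+\dot b$. Then $\tilde\beta\le\frac32\beta$ and $\tilde\beta'\le\frac54\alpha\beta$. Since $\beta/b=\alpha e^{\alpha t/2}$,

$$\int_0^t\tilde\beta^2\|g\|^2\le\tfrac94\alpha E_0e^{\alpha t/2}.$$

Next, $\ddot u=-\alpha\dot u-b\dot g-\tilde\beta g$. For $G=\frac12\|\dot u\|^2+\tilde\beta f$ this gives

$$(bG)'\le-\tfrac34\alpha b\|\dot u\|^2-\frac{b^2}L\|\dot g\|^2+2\alpha bE_0.$$

We integrate, using $G(0)\le\frac32E_0$ and $Lb\ge\alpha$, and obtain

$$\int_0^t\big(\alpha^2\|\dot u\|^2+b^2\|\dot g\|^2\big)\le\tfrac{16}3\alpha E_0e^{\alpha t/2}.$$

Thus $\int_0^t\|\ddot u\|^2\le3\big(\frac94+\frac{16}3\big)\alpha E_0e^{\alpha t/2}$, which proves the second claim. ∎

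A pointwise budget is more restrictive. Along (1) with nondecreasing $\beta$, the energy $\varphi(u)+\|\dot u\|^2/(2\beta)$ is nonincreasing [S]. A trajectory starting at rest therefore never exceeds its initial value. This property alone limits the rate.

**Proposition 2.5.** *Let $k=2$, $\nu=1$, $\tau\ge1$ and $H\ne\{0\}$. Suppose that a local method satisfies $(B_\infty)$, and that $\varphi(u_\varphi(t))\le\varphi(0)$ for all $t$ and all $\varphi\in\mathcal F_1$. Then its worst-case error at time $T$ is at least $2^{-22}LR^2\tau^{-4}$.*

**Proof 2.6.** Fix a unit vector $e$ and put

$$w=\frac R{16T},\qquad \delta=\frac{w^2}{2A}=\frac R{512\tau^2},\qquad \zeta=\frac{L\delta^2}{4R}.$$

For $0\le b\le R/2$, the function $f_b(y)=-\zeta\langle y,e\rangle+\frac L2(\langle y,e\rangle-b)_+^2$ belongs to $\mathcal F_1$. Let $x(t)=\langle u(t),e\rangle$, where $u$ is the trajectory for $f_{R/2}$. If $x(T)\le R/4$, the error is at least $\zeta R/4=2^{-22}LR^2\tau^{-4}$.

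Suppose that $x(T)>R/4$. Let $t_0$ be the first time at which $x(t)-wt=R/16$. Then $\dot x(t_0)\ge w$, and $x\le x(t_0)\le R/8$ on $[0,t_0]$. Since $|\dot x|\le AT$, we have $T-t_0\ge R/(8AT)\ge w/A$.

Take $b=x(t_0)+\delta/2$. By locality, the trajectory for $f_b$ agrees with $u$ on $[0,t_0]$. By $(B_\infty)$, its coordinate along $e$ reaches $x(t_0)+\delta\le R/4$ no later than $t_0+w/A$. At that point

$$f_b\ge L\delta^2/8-\zeta R/4>0=f_b(0),$$

a contradiction. ∎

## 3. Construction of a trajectory with bounded force

A particle with bounded force cannot brake at once when it meets a steep part of $\varphi$. Our method lets it overshoot, treats that portion of the flight as a failure, and resumes from a convex combination of earlier points. Lemma A.1 in the Appendix shows that this loses only a constant factor as long as fewer than half of the portions fail.

Fix a $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. If an affine map $D$ has norm at most $\rho$ on $[t_0,t_0+h]$, its slope has norm at most $2\rho/h$. By Leibniz's rule, there is $\mu=\mu(k)\ge3$ such that, on this interval,

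$$\Big\|\Big(\chi\Big(\frac{\cdot-t_0}h\Big)D\Big)^{(k)}\Big\|\le\Big(\frac\mu{3h}\Big)^k\rho. \tag{5}$$

### 3.1. Queries and tasks

Fix a level $\ell\in\mathbb R$ and a number $a>0$. We build a curve $W:[1,2]\to H$, and the position of the particle is $W(t)/t$.

We keep a closed convex set $K$, initially equal to $H$. A *query* at time $t$ reads $\varphi$ and $\nabla\varphi$ at $y=W(t)/t$, and replaces $K$ by $K\cap\{\varphi_y\le\ell\}$. Let $z$ be the point of least norm in $K$, and let $P=\|z\|^2$. We put $P=+\infty$ if $K$ is empty.

The sets $K$ decrease, so $P$ is nondecreasing. By the projection inequality, every later value $z'$ of $z$ satisfies

$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2. \tag{6}$$

If $\ell\ge\min\varphi$, then $x^*\in K$ at all times, and so $P\le R^2$.

On the convex cone $\mathcal C=\{(s,X):s>0\}\cup\{(0,0)\}$, define the perspective function

$$F(s,X)=s\big(\varphi(X/s)-\ell\big),\qquad F(0,0)=0.$$

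It is convex.

A **task** consists of an interval $[t,t+J]\subset[1,2]$ with $J>0$, an *anchor* $\xi=(s,X)\in\mathcal C$ with $s\le t$, a number $\lambda\ge t+J-s$, and a tolerance $\omega>0$. It starts at time $t$, with $K\neq\emptyset$ and with some current value $z^0$ of $z$. We associate with it

$$\Lambda(t')=X+(t'-s)z^0,\qquad \rho=\lambda\omega,\qquad \sigma=J(a/\rho)^{1/k},$$

and call $\Lambda$ its *line*. The task **succeeds** if $P$ increases by at most $\omega^2$ during its execution.

Finally, define

$$\gamma_0=0,\qquad \gamma_{j+1}=2+(1-1/d)\gamma_j.$$

Since $d\le4$, we have $0\le\gamma_j\le2d\le8$ and $2d-\gamma_j\le8(3/4)^j$.

**Proposition 3.1.** *Let $B=2^{60}3^8\mu^8$. For every $j\ge0$ there is a procedure $\mathcal P_j$, independent of $L$ and $\nu$, that executes any task. It builds $W$ on $[t,t+J]$ using only queries already made, and it has the following properties.*

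*(a) $W$ is $C^\infty$ and $\|W^{(k)}\|\le a$. The difference $W-\Lambda$ vanishes with all its derivatives at both endpoints.*

*(b) The number $n$ of queries is at most $\max\{1,\sigma^d\}$.*

*(c) If the task succeeds, the procedure returns a point $\xi^+=(t,X^+)$. The difference $\xi^+-\xi$ is a nonnegative combination of vectors $(1,z)$, where $z$ ranges over the values taken during the task. For every $\eta>0$,*

$$F(\xi^+)\le F(\xi)+L\eta^{\nu-1}B^j\rho^2\sigma^{-\gamma_j}+2L\eta^{1+\nu}n. \tag{7}$$

**Proof 3.2.** *Step 1: a single query.* The procedure $\mathcal P_0$ takes $W=\Lambda$ and makes one query at time $t$, at the point $y=\Lambda(t)/t$. Properties (a) and (b) are clear.

Suppose that the task succeeds, and let $z^1$ be the new value of $z$. Return $X^+=X+(t-s)z^1$. The function $\varphi_y$ is affine, $\varphi_y\le\varphi$, and $\varphi_y(z^1)\le\ell$. Hence

$$t\big(\varphi_y(X^+/t)-\ell\big)\le F(\xi).$$

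By (6), $\|X^+/t-y\|\le\rho/t$. Since $1\le t\le2$, inequality (3) gives (7) for $j=0$.

Assume now that $\mathcal P_j$ has been constructed. If $\sigma<\mu$, the procedure $\mathcal P_{j+1}$ simply runs $\mathcal P_0$. Then (7) holds because $\sigma^{\gamma_{j+1}}\le\mu^8\le B$. From now on, let $\sigma\ge\mu$.

*Step 2: the subtasks.* Put

$$\gamma=\gamma_j,\qquad r=2+\gamma/k\in[2,6],\qquad m=\lfloor\sigma/\mu\rfloor,\qquad h=\frac J{3m}.$$

Divide $[t,t+J]$ into the $m$ blocks $[t_i-h,t_i+2h]$, where $t_i=t+(3i-2)h$. For a time $s'$, write $\theta(s')=m(s'-s)/\lambda$. Then $0\le\theta(t_i)\le m$.

We keep a finite list of pairs $(\xi',c')\in\mathcal C\times\mathbb R_+$. Initially it contains only $(\xi,0)$.

At the beginning of block $i$, check whether $P$ has increased by more than $\omega^2$ since the task began. If so, make no further query and follow $\Lambda$ until time $t+J$.

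Otherwise, choose by a fixed rule a pair $((s_i,X_i),c)$ in the convex hull of the list that minimizes

$$c+x_i^r,\qquad\text{where }x_i=\theta(t_i)+1-\theta(s_i).$$

Let $c_i$ be the minimum value. Note that $s\le s_i\le t_i-h$, so $x_i\ge1$. Define subtask $i$ by the interval $[t_i,t_i+h]$, the anchor $(s_i,X_i)$, and

$$\lambda_i=\frac{\lambda x_i}m=t_i-s_i+\frac\lambda m,\qquad \omega_i=\omega\sqrt{2/m}.$$

This is a valid task because $h\le\lambda/m$. We make no query on $[t_i-h,t_i)$, so its line $\Lambda_i$ is already known at time $t_i-h$.

The block has three parts.

1. On $[t_i-h,t_i]$, take $W=\Lambda+\chi\big((\cdot-t_i+h)/h\big)(\Lambda_i-\Lambda)$.
2. On $[t_i,t_i+h]$, execute subtask $i$ with $\mathcal P_j$.
3. On $[t_i+h,t_i+2h]$, take $W=\Lambda+\chi\big((t_i+2h-\cdot)/h\big)(\Lambda_i-\Lambda)$.

If the subtask succeeds and returns $\xi_i^+$, add $(\xi_i^+,c_i)$ to the list. If it fails, leave the list unchanged. In both cases, all its cuts remain in $K$.

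*Step 3: proof of (a).* By induction on the blocks and by (c) for $\mathcal P_j$, every point in the convex hull of the list has the form $\xi+\sum_lw_l(1,z_l)$, with $w_l\ge0$ and $z_l$ a value of $z$ taken during the task.

If block $i$ is executed, (6) shows that all these $z_l$, and the current $z$, are within $\omega$ of $z^0$. For $t'$ in the block, it follows that

$$\|\Lambda_i(t')-\Lambda(t')\|\le(s_i-s)\omega+(t'-s_i)\omega\le\rho.$$

Since $k\ge2$, we have $\Lambda^{(k)}=0$. On the first and last parts of the block, (5) therefore gives

$$\|W^{(k)}\|\le(\mu m/J)^k\rho\le(\sigma/J)^k\rho=a.$$

The bound on the middle part and the smoothness at the junctions follow from (a) for $\mathcal P_j$. This argument does not require any subtask to succeed.

*Step 4: proof of (b).* The parameters of subtask $i$ are

$$\rho_i=\sqrt2\,x_i\,\rho\,m^{-3/2},\qquad \sigma_i=\tfrac13\,\sigma\,m^{-1/d}(\sqrt2\,x_i)^{-1/k}. \tag{8}$$

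Thus $\sigma_i^d\le\sigma^d/m$. The total number of queries is at most $m\max\{1,\sigma^d/m\}=\sigma^d$.

*Step 5: proof of (c).* By (8),

$$B^j\rho_i^2\sigma_i^{-\gamma}=\Gamma x_i^r,\qquad\text{where }\Gamma=B^j\,3^\gamma\,2^{r/2}\rho^2\sigma^{-\gamma}m^{-3+\gamma/d}.$$

Use (7) for $\mathcal P_j$, the convexity of $F$, and induction on the blocks. They show that every pair $(\xi',c')$ in the convex hull of the list satisfies

$$F(\xi')\le F(\xi)+L\eta^{\nu-1}\Gamma c'+2L\eta^{1+\nu}n', \tag{9}$$

where $n'$ is the number of queries made so far in the task.

Suppose that the task succeeds. Then all $m$ subtasks are executed. Each failed subtask increases $P$ by more than $2\omega^2/m$, so more than $m/2$ subtasks succeed. Apply Lemma A.1 to the numbers $\theta(t_i)$ of the successful subtasks. It gives a pair $(\xi_i^+,c_i)$ in the list with $c_i\le2^{55}m$.

Since $s\le t\le t_i$, the segment $[\xi,\xi_i^+]$ contains a point with first coordinate $t$. Return this point as $\xi^+$. It has the form required in (c), and it satisfies (9) with $c'\le2^{55}m$. Finally, $m\ge\sigma/(2\mu)$ and $0\le2-\gamma/d\le2$, so

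$$2^{55}m\Gamma\le2^{58}\,3^8(2\mu)^2B^j\rho^2\sigma^{-\gamma-2+\gamma/d}\le B^{j+1}\rho^2\sigma^{-\gamma_{j+1}}.$$

This is (7) for $j+1$. ∎

### 3.2. Convergence rate result

**Theorem 3.3 (Pointwise budget).** *Let $H$ be any real Hilbert space, $k\ge2$ and $\tau\ge3$. There is a local method, depending only on $k,R,A,T$, whose trajectories are $C^\infty$ and satisfy $\|u^{(k)}(t)\|\le A$ for all $t\in[0,T]$. For all $\nu\in(0,1]$, $L>0$ and $\varphi\in\mathcal F_\nu$, it achieves*

$$\varphi(u(T))-\min_H\varphi\le C(\log\tau)^C\,\varepsilon_*.$$

**Proof 3.4.** Put

$$n_0=\lceil8\log_2\tau\rceil,\qquad T'=\frac T{n_0+1},\qquad a=\frac{AT'^k}{3\,k!},\qquad \sigma=\Big(\frac a{2R}\Big)^{1/k}.$$

Then $\tau/(C\log\tau)\le\sigma\le\tau$. If $\sigma<\mu$, then $\tau\le C$ and $u\equiv0$ is enough. Assume that $\sigma\ge\mu$. Let $j$ be the least integer with $(4/3)^j\ge\log\tau$. Then

$$\sigma^{2d-\gamma_j}\le e^8,\qquad B^j\le C(\log\tau)^C.$$

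*One run.* Given a level $\ell$, start from $K=H$. Apply $\mathcal P_j$ to the task with interval $[1,2]$, anchor $(0,0)$, $\lambda=2$ and $\omega=R$. Its line is $\Lambda\equiv0$, and its parameters are $\rho=2R$ and $\sigma$.

By (a), all derivatives of $W$ of order at most $k$ have norm at most $a$. Leibniz's rule gives $\|(W/t)^{(k)}\|\le3\,k!\,a$. Rescale $[1,2]$ to an interval of length $T'$. The particle then describes a smooth loop with $\|u^{(k)}\|\le A$, and $u$ vanishes with all its derivatives at both ends.

If the task fails, then $\ell<\min\varphi$. If it succeeds, it returns $(1,x)$, where $x$ is a convex combination of points of norm at most $R$. Take $\eta=2R\sigma^{-3d/2}$ in (7) and use (b). This gives $\varphi(x)\le\ell+E$, where

$$E=L(2R)^{1+\nu}\sigma^{-d(1+3\nu)/2}\big(B^j\sigma^{2d-\gamma_j}+2\big)\le C(\log\tau)^C\varepsilon_*.$$

*Choice of the levels.* Start with

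$$\ell^-=\varphi(0)-R\|\nabla\varphi(0)\|,\qquad \ell^+=\varphi(0),\qquad \bar x=0.$$

Then $\ell^+-\ell^-\le LR^{1+\nu}$. Make $n_0$ consecutive runs, each at the level $\ell=(\ell^-+\ell^+)/2$. After a failure, set $\ell^-=\ell$. After a success, set $\ell^+=\ell$ and $\bar x=x$.

The inequalities $\ell^-\le\min\varphi$ and $\varphi(\bar x)\le\ell^++E$ hold initially and are preserved. At the end,

$$\varphi(\bar x)-\min\varphi\le E+LR^{1+\nu}\tau^{-8}\le E+\varepsilon_*.$$

On the last interval of length $T'$, take $u(t)=\chi\big((t-n_0T')/T'\big)\bar x$. By (5) and $\sigma\ge\mu$, this also satisfies $\|u^{(k)}\|\le A$.

The method uses only values and gradients at points already visited, so it is local. ∎

**Remark 3.** The constants are very large, and the construction serves to identify the exponent. We do not know whether a logarithmic factor is necessary under $(B_\infty)$. The next section removes it under $(B_2)$.

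## 4. The discrete scheme and its interpolation

We interpolate a standard accelerated scheme [5], run with the inexact model (3), and then rescale time.

**Theorem 4.1 (Mean square budget).** *Let $H$ be any real Hilbert space, $k\ge2$ and $\tau\ge1$. There is a local method, depending on $k,\nu,L,R,A,T$, that satisfies $(B_2)$ and*

$$\varphi(u(T))-\min_H\varphi\le C\varepsilon_*\qquad\text{for all }\varphi\in\mathcal F_\nu.$$

**Proof 4.2.** *The iterates.* Let $n\ge1$, $\eta=Rn^{-3/2}$, $M=16L\eta^{\nu-1}$ and $x_0=z_0=0$. For $1\le i\le n$, set

$$y_i=\frac{(i-1)^2x_{i-1}+(2i-1)z_{i-1}}{i^2},\qquad z_i=z_{i-1}-\frac{2i-1}M\nabla\varphi(y_i),\qquad x_i=\frac{(i-1)^2x_{i-1}+(2i-1)z_i}{i^2}.$$

Write $\Delta_i=\|z_i-z_{i-1}\|$. Since $\|x_i-y_i\|\le2\Delta_i/i$, inequality (3) gives

$$i^2\varphi(x_i)\le(i-1)^2\varphi(x_{i-1})+(2i-1)\varphi_{y_i}(z_i)+\tfrac M4\Delta_i^2+\tfrac M{16}i^2\eta^2.$$

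By convexity and the definition of $z_i$,

$$(2i-1)\big(\varphi_{y_i}(z_i)-\min\varphi\big)\le\tfrac M2\big(\|z_{i-1}-x^*\|^2-\|z_i-x^*\|^2-\Delta_i^2\big).$$

We sum these inequalities and use $n^3\eta^2=R^2$. For $i\le n$,

$$i^2\big(\varphi(x_i)-\min\varphi\big)+\tfrac M2\|z_i-x^*\|^2+\tfrac M4\sum_{l\le i}\Delta_l^2\le MR^2.$$

Therefore

$$\|x_i\|,\|z_i\|\le3R,\qquad \sum_{i\le n}\Delta_i^2\le4R^2,\qquad \varphi(x_n)-\min\varphi\le16LR^{1+\nu}n^{-(1+3\nu)/2}. \tag{10}$$

*The curve.* Put $U_i(s)=z_i+i^2s^{-2}(x_i-z_i)$. Then $U_{i-1}(i)=y_i$ and

$$U_i(s)-U_{i-1}(s)=\big(1-(i-1)^2s^{-2}\big)(z_i-z_{i-1}). \tag{11}$$

Define $U=0$ on $[0,1]$ and

$$U(s)=\begin{cases}U_{i-1}(s)+\chi(s-i)\big(U_i(s)-U_{i-1}(s)\big),& s\in[i,i+1],\ 1\le i<n,\\ U_{n-1}(s)+\chi(s/n-1)\big(x_n-U_{n-1}(s)\big),& s\in[n,2n].\end{cases}$$

This curve is smooth, passes through $y_i$ at $s=i$, and ends at $x_n$. Each piece depends only on gradients already observed.

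On $[i,i+1]$, the scalar factor in (11) and its first $k$ derivatives are bounded by $C/i$. With (10), we obtain for $1\le l\le k$ and $1\le i<2n$

$$s^l\|U^{(l)}(s)\|\le C\big(R+i^{k-1}\delta_i\big)\quad\text{on }[i,i+1],$$

where $\delta_i=\Delta_i$ for $i<n$ and $\delta_i=0$ otherwise.

*The time scaling.* Let $u(t)=U(s)$ with $s=2n(t/T)^d$. Then $t^ku^{(k)}(t)$ is a linear combination of the vectors $s^lU^{(l)}(s)$, $1\le l\le k$, with coefficients depending only on $k$. We change variables and use $2k-3=2k/d$:

$$\begin{aligned}\int_0^T\|u^{(k)}\|^2&\le C\sum_{i=1}^{2n-1}\big(T(i/n)^{1/d}\big)^{1-2k}\,\frac{R^2+i^{2k-2}\delta_i^2}i\\ &\le CT^{1-2k}n^{(2k-1)/d}\Big(R^2+\sum_{i<n}i^{1/d}\Delta_i^2\Big)\\ &\le CR^2T^{1-2k}n^{2k/d}.\end{aligned}$$

By (2), $TA^2=R^2T^{1-2k}N^{2k/d}$. Hence $(B_2)$ holds for $n=\lfloor cN\rfloor$ with $c$ small enough, and (10) gives the rate. If $cN<1$, take $u\equiv0$. ∎

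## Appendix

**Lemma A.1.** *Let $2\le r\le6$, $m\ge1$, and $0\le\theta_1\le\dots\le\theta_n\le m$ with $n>m/2$. Put $(\theta_0,c_0)=(0,0)$ and, for $i\ge1$,*

$$c_i=\min\Big\{c+(\theta_i+1-\theta)^r:\ (\theta,c)\in\operatorname{conv}\{(\theta_l,c_l):0\le l<i\}\Big\}.$$

*Then $c_i\le2^{55}m$ for some $i\ge1$.*

**Proof A.2.** For $\zeta\ge0$, let $g_i(\zeta)=\max_{0\le l\le i}(\zeta\theta_l-c_l)$. Then

$$0\le g_{i-1}(\zeta)\le g_i(\zeta)\le\zeta m.$$

Let $(\theta,c)$ attain the minimum that defines $c_i$. Put $x_i=\theta_i+1-\theta\ge1$ and $\zeta_i=rx_i^{r-1}$. The first-order optimality condition says that $(\theta,c)$ maximizes $\zeta_i\theta'-c'$ over the convex hull. Thus $g_{i-1}(\zeta_i)=\zeta_i\theta-c$. This number is nonnegative, so

$$c_i=c+x_i^r\le\zeta_im+x_i^r. \tag{12}$$

Let $\zeta\ge\zeta_i$. Since $\theta_l\le\theta_i$ for $l<i$,

$$g_{i-1}(\zeta)\le\zeta_i\theta-c+(\zeta-\zeta_i)\theta_i,\qquad g_i(\zeta)\ge\zeta\theta_i-c-x_i^r.$$

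If $x_i\ge4$, subtraction gives

$$g_i(\zeta)-g_{i-1}(\zeta)\ge\zeta_i(x_i-1)-x_i^r=rx_i^r\Big(1-\frac1{x_i}-\frac1r\Big)\ge\frac r4x_i^r.$$

Fix $y\ge4$ and take $\zeta=r(2y)^{r-1}$. The increments of $g_i(\zeta)$ are nonnegative and sum to at most $\zeta m$. Hence the number of indices with $y<x_i\le2y$ is at most

$$\frac{\zeta m}{ry^r/4}\le\frac{128\,m}y.$$

Summing over $y=2^9,2^{10},\dots$ shows that at most $m/2$ indices have $x_i>2^9$. Since $n>m/2$, some index has $x_i\le2^9$. For this index, (12) gives $c_i\le6\cdot2^{45}m+2^{54}\le2^{55}m$. ∎
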